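\documentclass[10pt, twocolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\xv}{\boldsymbol{\xi}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\LCP}{\mathrm{LCP}}

\begin{document}

\title{Price Differentiation Among Interfering Access Points: How Many Prices Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A service provider owns many interfering wireless access points (APs). It may close any of them, and may charge at most $k$ distinct prices at the rest. For linear congestion and linear demand, we study the fraction of profit lost against full price differentiation, in the worst case over market size, interference matrix and demand parameters. With arbitrary interference this loss is exactly $1/(k+1)$, and three prices guarantee $3/4$ of the optimal social welfare. With bounded interference it depends on the level $\rho$, the largest average of the total cross gains into and out of an AP. For $0<\rho\le 1$, which covers the weak-interference regime of Zhang and Zhang, the loss has the classical order $k^{-2}$. For every integer $m\ge2$ and $m-1<\rho<m$, it has order $k^{-2m/(2m-1)}$. Thus the inverse-square law holds exactly up to the boundary of weak interference, beyond which the exponent drops from $2$ to $4/3$.
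\end{abstract}

\section{\textsc{Introduction}}
\label{sect:intro}

A service provider (SP) uses prices both to collect revenue and to steer traffic. On wired parallel links, each link is congested only by its own users \cite{AO07,HTW07}. Wireless access points (APs) sharing a band also congest one another, and usually unequally, so the best tariff may need a different price at every AP. Real tariffs have few prices. We ask how much this costs.

Zhang and Zhang \cite{ZZ13} studied pricing with linear cross-AP interference and linear demand. They proved that the users' equilibrium is unique under a weak-interference condition. For two weakly interfering APs they solved the monopoly problem with and without price differentiation (PD), and found that the best common price is half the highest willingness to pay, whatever the interference. For two such APs with symmetric interference they showed that monopoly yields at least $3/4$ of the welfare of duopoly. They did not bound the gap between their two monopoly solutions, and with two APs there is no tariff in between.

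The classical answer to questions of this kind is Wilson's: $k$ service classes or tariff options lose $O(k^{-2})$ \cite{W89,W93}. Bergemann, Yeh and Zhang \cite{BYZ21} treat this as a quantization problem, with slower rates when types are multidimensional. Partial PD has been studied for groups of users sharing a resource \cite{LH10} and for groups of community APs \cite{MGLH16}. Worst-case guarantees for uniform or coarse prices across market segments appear in \cite{BCW19,GB21,JL26}. In the road bottleneck model, a $k$-step toll removes a fraction $k/(k+1)$ of the queueing delay \cite{L94}. The model closest to ours is that of Candogan, Bimpikis and Ozdaglar \cite{CBO12}, which has positive linear externalities on a network. They characterize individual prices, note that these do not depend on the network when it is symmetric, and give algorithms for one and two prices. We know of no earlier determination of the worst-case loss of $k$ prices under cross-AP interference.

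We determine this loss in the model of \cite{ZZ13}, with any number of APs and with the option of closing APs. Let $L_k(\rho)$ be the worst relative loss of profit when the interference level is at most $\rho$; the weak-interference condition of \cite{ZZ13} is $\rho<1$. We prove that
\begin{equation}
\label{eq:main}
L_k(\rho)=
\begin{cases}
\Theta(k^{-2}), & 0<\rho\le1,\\
\Theta\bigl(k^{-2m/(2m-1)}\bigr), & m-1<\rho<m,\\
1/(k+1), & \rho=\infty,
\end{cases}
\end{equation}
where $m\ge2$ is an integer and the implied constants depend only on $\rho$. So the weak-interference condition, introduced to ensure uniqueness, also marks the limit of Wilson's law. The law fails beyond it because nearly interchangeable APs are very sensitive to price \emph{differences}, and a short list of prices cannot supply all the differences that a large market needs. The guarantee in the last line is achieved by evenly spaced prices that do not depend on the interference. It also extends the welfare bound $3/4$ to every interference matrix, using three prices.

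Section \ref{sect:model} sets up the model, and Section \ref{sect:WE} turns the pricing problem into a problem about flows. Section \ref{sect:arbitrary} treats arbitrary interference and Section \ref{sect:bounded} bounded interference. Section \ref{sect:numerical} illustrates the results, and Section \ref{sect:conclusion} concludes.

\section{\textsc{System Model}}
\label{sect:model}

\subsection{General Model}

There are $N$ APs. $\mathrm{AP}_i$ has price $p_i$ and carries flow $x_i\ge0$, and $X=\one^T\x$ is the total flow. The interference matrix $G=[g_{i,j}]$ has $g_{i,i}=1$ and $g_{i,j}\ge0$. The congestion at $\mathrm{AP}_i$ is $(B\x)_i$, where $B=G^T$. The inverse demand is $w-sX$, with $w,s>0$. We call $(G,w,s)$ a \emph{market}, and write
\[
M=B+s\one\one^T,\quad S=\tfrac12(G+G^T),\quad P=S-I.
\]

We say that $\x$ solves the linear complementarity problem $\LCP(A,\tv)$ if
\[
\x\ge\mathbf 0,\qquad A\x\ge\tv,\qquad \x^T(A\x-\tv)=0.
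\]
If $A$ is nonnegative with positive diagonal, a solution exists for every $\tv$. Indeed, by Brouwer's theorem the bounded continuous map $x_i\mapsto[t_i-\sum_{j\ne i}A_{ij}x_j]^+/A_{ii}$ of the nonnegative orthant has a fixed point.

\begin{defn}[Wardrop Equilibrium]
A Wardrop equilibrium (WE) for prices $\p$ is a solution of $\LCP(M,w\one-\p)$.
\end{defn}

Thus price plus congestion equals $w-sX$ at every used AP and is no smaller at the others. One SP owns all the APs and earns $\p^T\x$. Social welfare is
\[
\mathrm{SW}(\x)=wX-\tfrac12sX^2-\x^TG\x .
\]

\begin{defn}[Interference Level]
The level of $G$ is $\rho(G)=\max_i\frac12\sum_{j\ne i}(g_{i,j}+g_{j,i})$, the largest row sum of $P$.
\end{defn}

The hypothesis of \cite[Thm.~2]{ZZ13} is $\rho(G)<1$. At higher levels a price vector can have several WEs.

\subsection{Tariffs with $k$ Prices}

An AP priced at $w$ carries no flow at any WE, and we call it \emph{closed}. Higher prices have the same effect, so we take $\p\in[0,w]^N$.

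\begin{defn}[$k$-Price Tariff]
For an integer $k\ge1$, a $k$-price tariff is a vector $\p\in[0,w]^N$ with at most $k$ distinct entries below $w$.
\end{defn}

For $k=1$ this is the problem without PD of \cite{ZZ13}, with the added option of closing APs. Counting $w$ as a price would shift $k$ by one.

Let $\Pi_k$ be the largest profit at a WE of a $k$-price tariff, and let $\Pi^*=\Pi_N$ be the profit under full PD. The \emph{worst-case loss} is
\[
L_k(\rho)=\sup\,\bigl(1-\Pi_k/\Pi^*\bigr),
\]
where the supremum is over all $N$ and all markets with $\rho(G)\le\rho$. We allow $\rho=\infty$.

\section{\textsc{Wardrop Equilibrium with $k$ Prices}}
\label{sect:WE}

Our basic tool is that a flow in the network with all gains reversed certifies a profit in the original network. This is in the spirit of uplink--downlink duality \cite{VT03}.

\begin{lem}[Profit Certificate]
\label{lem:cert}
Let $A$ be nonnegative with positive diagonal, and let $\p\in[0,w]^N$. Suppose that $\y\ge\mathbf0$ satisfies $(A^T\y)_i\le p_i$ whenever $p_i<w$. Then every solution $\x$ of $\LCP(A,w\one-\p)$ satisfies
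\[
\p^T\x\ge\y^T(w\one-\p).
\]
\end{lem}
\begin{IEEEproof}
If $p_i=w$ then $x_i=0$. Hence $\p^T\x\ge(A^T\y)^T\x=\y^TA\x\ge\y^T(w\one-\p)$.
\end{IEEEproof}

Call a flow $\y\ge\mathbf 0$ \emph{$k$-level for $A$} if $(A\y)_i$ takes at most $k$ values on the support of $\y$. Let $c_k(A)$ be the minimum of $\y^TA\y$ over such flows with $\one^T\y=1$. They form a nonempty finite union of polytopes, so the minimum exists. Let $c$ be the minimum of $\y^TG\y$ over all flows with $\one^T\y=1$. Note that $c\ge1/N$.

\begin{lem}[Optimal Profit]
\label{lem:profit}
We have $c_k(G)=c_k(B)=:c_k$, and
\[
\Pi_k=\frac{w^2}{4(s+c_k)},\qquad \Pi^*=\frac{w^2}{4(s+c)}.
\]
Some $k$-price tariff earns $\Pi_k$ at every one of its WEs.
\end{lem}
\begin{IEEEproof}
A WE $\x$ of a $k$-price tariff is $k$-level for $B$. Therefore
\begin{align}
\p^T\x&=wX-sX^2-\x^TB\x\nonumber\\
&\le wX-(s+c_k(B))X^2\le\frac{w^2}{4(s+c_k(B))}.\label{eq:profit}
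\end{align}
Conversely, take a flow attaining $c_k(G)$ and scale it to a flow $\y$ of total $Y=w/(2(s+c_k(G)))$. Put $p_i=\min\{w,(M^T\y)_i\}$ on the support of $\y$, and close the other APs. This is a $k$-price tariff, because $M^T\y=G\y+sY\one$. By Lemma \ref{lem:cert}, each of its WEs earns at least
\[
wY-\y^TM^T\y=\frac{w^2}{4(s+c_k(G))}.
\]
Comparison with (\ref{eq:profit}) gives $c_k(B)\le c_k(G)$. The market $(G^T,w,s)$ gives the reverse inequality. Finally, $c_N=c$.
\end{IEEEproof}

So it does not matter whether users select the best or the worst WE for the SP. From now on, ``$k$-level'' means $k$-level for $B$. Define
\[
F(\x)=2\cdot\one^T\x-\x^TS\x .
\]
Optimizing the scale of $\x$ shows that the maximum of $F$ is $Q=1/c$ over all flows, and $Q_k=1/c_k$ over $k$-level flows. By Lemma \ref{lem:profit},
\begin{equation}
\label{eq:loss}
1-\frac{\Pi_k}{\Pi^*}=\frac{c_k}{s+c_k}\Bigl(1-\frac{Q_k}{Q}\Bigr).
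\end{equation}
Letting $s\to0$, we obtain
\begin{equation}
\label{eq:reduction}
L_k(\rho)=\sup_{N,\ \rho(G)\le\rho}\bigl(1-Q_k/Q\bigr).
\end{equation}

\begin{rem}
The first factor in (\ref{eq:loss}) is at least $1/2$ when $s\le1/N$. So our lower bounds hold, up to a factor of $2$, when the potential demand $w/s$ is $w$ per AP. They also hold if all gains must be strictly positive, as in condition LC1 of \cite{ZZ13}. Indeed, being $k$-level is a closed condition on $(G,\y)$, so $1-c/c_k$ is lower semicontinuous in $G$.
\end{rem}

\section{\textsc{Arbitrary Interference}}
\label{sect:arbitrary}

\subsection{Loss of Profit}

\begin{thm}[Exact Loss]
\label{thm:exact}
Every market has a $k$-price tariff, with the prices of open APs in
\[
\Bigl\{\frac{w}{k+1},\frac{2w}{k+1},\dots,\frac{kw}{k+1}\Bigr\},
\]
that earns at least $\frac{k}{k+1}\Pi^*$ at every WE. No larger fraction can be guaranteed for all markets, even if the $k$ prices are adapted to the market. That is, $L_k(\infty)=1/(k+1)$.
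\end{thm}
\begin{IEEEproof}
Put $h=w/(k+1)$. Let $\bar\y$ be a unit flow attaining $c$, with support $T$. The first-order conditions give $(S\bar\y)_i=c$ for $i\in T$. Let $\y=\frac{kh}{2(s+c)}\bar\y$. Then
\[
(M\y)_i+(M^T\y)_i=kh\qquad(i\in T),
\]
and both terms are positive. For $i\in T$, round $(M\y)_i$ and $(M^T\y)_i$ up to multiples of $h$, and call the results $a_i$ and $b_i$. For $i\notin T$, put $a_i=b_i=w$.

On $T$ we have $a_i,b_i\in\{h,\dots,kh\}$. Also, $a_i+b_i$ is a multiple of $h$ smaller than $(k+2)h$, so $a_i+b_i\le w$. Hence
\[
\y^T(w\one-\av)+\y^T(w\one-\bv)\ge w\,\one^T\y=\frac{2k}{k+1}\Pi^*,
\]
and one of the two terms on the left is at least $\frac{k}{k+1}\Pi^*$.

If it is the second term, use $\p=\bv$ and apply Lemma \ref{lem:cert} with $A=M$.

If it is the first, let $\y'$ solve $\LCP(M^T,w\one-\av)$. Lemma \ref{lem:cert} with $A=M^T$ gives $\av^T\y'\ge\frac{k}{k+1}\Pi^*$. The support of $\y'$ lies in $T$, and $(M^T\y')_i=w-a_i$ on it. Charge $p_i=w-a_i$ on this support and close the other APs. Lemma \ref{lem:cert}, now with $A=M$ and the flow $\y'$, shows that every WE earns at least $(w\one-\p)^T\y'=\av^T\y'$.

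For tightness, let $N\ge k$, and let $g_{i,j}=1$ for $i\le j$ and $g_{i,j}=0$ otherwise. The congestion at $\mathrm{AP}_j$ is $x_1+\dots+x_j$, which increases strictly along the used APs. So a flow is $k$-level exactly when it uses at most $k$ APs. A unit flow has $\y^TG\y=(1+\sum_iy_i^2)/2$. Thus $c_k=\frac{k+1}{2k}$ and $c=\frac{N+1}{2N}$, and $Q_k/Q\to k/(k+1)$ as $N\to\infty$.
\end{IEEEproof}

The extremal network has the interference pattern of successive cancellation. It reproduces the familiar staircase under a line, which also gives the fraction $k/(k+1)$ for step tolls \cite{L94}. The content of the theorem is that no interference matrix is worse. For $k=1$ the price is $w/2$, as in \cite[Thm.~4]{ZZ13}.

\subsection{Loss of Social Welfare}

Let $\mathrm{SW}^*$ be the maximum of $\mathrm{SW}$ over all flows.

\begin{thm}[Welfare with $k$ Prices]
\label{thm:welfare}
In every market, a WE $\x$ of a $k$-price tariff that earns $\Pi_k$ satisfies
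\[
\mathrm{SW}(\x)\ge\min\Bigl\{\frac34,\frac{k}{k+1}\Bigr\}\,\mathrm{SW}^*.
\]
The constant is best possible for each $k$.
\end{thm}
\begin{IEEEproof}
Equality in (\ref{eq:profit}) forces $X=w/(2(s+c_k))$. Also $\mathrm{SW}(\x)=\Pi_k+sX^2/2$ and $\mathrm{SW}^*=w^2/(2s+4c)$. With $\mu=s/c_k$ and $r=c/c_k\le1$, this gives
\[
\frac{\mathrm{SW}(\x)}{\mathrm{SW}^*}=\frac{3\mu^2+(6r+2)\mu+4r}{4\mu^2+8\mu+4}.
\]
This is a weighted average of $3/4$, $(3r+1)/4$ and $r$, so it is at least $\min\{3/4,r\}$. It tends to $3/4$ as $s\to\infty$ and to $r$ as $s\to0$. By Theorem \ref{thm:exact} and (\ref{eq:reduction}), the infimum of $r$ is $k/(k+1)$.
\end{IEEEproof}

No oligopoly outcome has welfare above $\mathrm{SW}^*$. Hence the lower bound $3/4$ on the price of competition on social welfare \cite[Thm.~6]{ZZ13} holds for every $N$ and $G$, even if the monopolist has only three prices. Three is the least number that guarantees $3/4$ of $\mathrm{SW}^*$.

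\section{\textsc{Bounded Interference}}
\label{sect:bounded}

We now prove the first two lines of (\ref{eq:main}). Theorem \ref{thm:lower} gives the lower bounds, with $m=1$ for the first line. Theorems \ref{thm:upper} and \ref{thm:weak} give the upper bounds.

\subsection{Lower Bound}

The construction uses blocks of $m$ nearly interchangeable APs and one auxiliary AP. To lose at most $\epsilon^2$ in a block, the SP must get the common level of $m$ prices right to order $\epsilon$, and their differences right to order $\epsilon^2$. The auxiliary AP makes the required level vary from block to block. It needs only an arbitrarily small amount of interference above $m-1$.

\begin{thm}[Lower Bound]
\label{thm:lower}
Let $m\ge1$ be an integer and $m-1<\rho<\infty$. There is $C_{\rho,m}>0$ such that $L_k(\rho)\ge C_{\rho,m}\,k^{-2m/(2m-1)}$ for all $k\ge1$.
\end{thm}
\begin{IEEEproof}
Put
\begin{gather*}
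\alpha=\frac{\min\{\rho-m+1,\,1/2\}}{m},\qquad n=\bigl\lceil(2k)^{m/(2m-1)}\bigr\rceil,\\
\epsilon=\frac{\alpha}{60n},\qquad \delta=16m^2\epsilon^2 .
\end{gather*}
Then $\alpha\le1/2$, $4m\epsilon\le1/2$ and $\delta\le1/4$.

\emph{1) The market.} A block consists of APs $0,1,\dots,m$. Its parameters are
\begin{align*}
\theta&\in60\epsilon\cdot\{0,\dots,n-1\},\\
\tau_1,\dots,\tau_{m-1}&\in50m\epsilon^2\cdot\{0,\dots,n-1\},
\end{align*}
and we put $\tau_m=0$. Thus $0\le\theta<\alpha$ and $0\le\tau_i\le\epsilon$. For distinct $i,j\in\{1,\dots,m\}$, let
\[
B_{ij}=1-\delta+\tau_i-\tau_j,
\]
and for $1\le i\le m$ let
\[
B_{i0}=\alpha+\theta,\qquad B_{0i}=\alpha-\theta .
\]
These entries are positive. The market has one block for each of the $n^m$ parameter choices, and no interference between blocks. Its level is at most $\max\{m-1+\alpha,m\alpha\}\le\rho$.

\emph{2) The optimum of a block.} The symmetric part $S$ of a block does not depend on its parameters. For a vector $\vv$ on the block, write $V=\sum_{i\ge1}v_i$. Then
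\begin{align}
\vv^TS\vv&=v_0^2+2\alpha v_0V+(1-\delta)V^2+\delta\textstyle\sum_{i\ge1}v_i^2\nonumber\\
&\ge\tfrac14(v_0^2+V^2)+\delta\textstyle\sum_{i\ge1}v_i^2 .\label{eq:block}
\end{align}
Let $\kappa=1-\delta+\delta/m\in[3/4,1]$. The solution of $S\z=\one$ has $z_i=Z/m$ for $i\ge1$, where
\[
Z=\frac{1-\alpha}{\kappa-\alpha^2}\in[\tfrac12,2],\qquad
z_0=\frac{\kappa-\alpha}{\kappa-\alpha^2}\in[\tfrac14,1].
\]
On the block, $F(\z+\vv)=F(\z)-\vv^TS\vv$. So $\z$ is optimal, with value $Z+z_0\le3$. Hence $Q\le3n^m$.

\emph{3) Good blocks.} Fix a $k$-level flow $\x$ on the whole market. Call a block \emph{good} if $\vv=\x-\z$ satisfies $\vv^TS\vv\le\epsilon^2$ on it. In a good block, (\ref{eq:block}) gives $|v_0|,|V|\le2\epsilon$, and $|v_i|\le\frac1{4m}<z_i$ for $i\ge1$. So APs $1,\dots,m$ are all used. Their congestions are
\begin{align*}
l_i={}&1+\theta z_0+(\alpha+\theta)v_0+(1-\delta)V+\delta v_i\\
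&+\textstyle\sum_{j\ge1}(\tau_i-\tau_j)x_j .
\end{align*}
In absolute value, the last four terms are at most $2\epsilon$, $2\epsilon$, $\epsilon/2$ and $9\epsilon/4$. Hence
\begin{equation}
\label{eq:window}
|l_i-(1+\theta z_0)|\le7\epsilon .
\end{equation}
Moreover $l_i-l_m=\tau_i(Z+V)+\delta(v_i-v_m)$, so
\begin{equation}
\label{eq:diff}
|l_i-l_m-Z\tau_i|\le2\epsilon^2+8m\epsilon^2\le10m\epsilon^2 .
\end{equation}

\emph{4) Counting.} The intervals (\ref{eq:window}) for different $\theta$ are disjoint, since their centers are at least $15\epsilon$ apart. Let $k_\theta$ be the number of congestion values of used APs that lie in the interval for $\theta$. Then $\sum_\theta k_\theta\le k$.

The possible values of $Z\tau_i$ are at least $25m\epsilon^2$ apart. So by (\ref{eq:diff}), the tuple $(l_1,\dots,l_m)$ of a good block determines all its $\tau_i$. The number of good blocks with a given $\theta$ is therefore at most
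\[
\min\{k_\theta^m,n^{m-1}\}\le(k_\theta^m)^{\frac1m}(n^{m-1})^{1-\frac1m}=k_\theta\,n^{m-2+\frac1m}.
\]
Since $n^{2-1/m}\ge2k$, at most $n^m/2$ blocks are good. Thus $Q-F(\x)\ge n^m\epsilon^2/2$ for every $k$-level flow, and
\[
1-\frac{Q_k}{Q}\ge\frac{\epsilon^2}{6}=\frac{\alpha^2}{21600\,n^2}.
\]
The claim follows from (\ref{eq:reduction}) and $n\le2(2k)^{m/(2m-1)}$.
\end{IEEEproof}

\subsection{Upper Bound}

Let $\z$ maximize $F$ over all flows. Deleting the APs with $z_i=0$ preserves $Q$ and increases neither $Q_k$ nor the level. For upper bounds we may therefore assume that $\z>\mathbf0$, and we call such a market \emph{reduced}. The first- and second-order conditions then say that $S\z=\one$ and that $S$ is positive semidefinite. In particular $\z\le\one$. The optimal congestion vector $\tv^*=B\z$ lies in $[0,2]^N$, since $B\z+B^T\z=2\cdot\one$.

We shall replace $\tv^*$ by a target $\tv$ with few distinct entries. The cost of doing so is given by the usual variational estimate for inexact tolls (cf.\ \cite{YXH10}).

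\begin{lem}[Cost of a Target]
\label{lem:target}
Consider a reduced market of level at most $\rho$. Let $\tv\le3\cdot\one$, and let $\x$ solve $\LCP(B,\tv)$. Put
\[
\vv=\x-\z,\quad \sg=B\x-\tv,\quad D=\vv^TS\vv+\z^T\sg .
\]
Then $\|\vv\|_\infty\le3$ and $D=\vv^T(\tv-\tv^*)$. If $\tv$ has at most $k$ distinct entries, then $1-Q_k/Q\le(1+\rho)D/N$.
\end{lem}
\begin{IEEEproof}
If $x_i>0$ then $x_i\le(B\x)_i=t_i\le3$, which gives the first claim. The second follows from $B\vv=\tv-\tv^*+\sg$ and $\vv^T\sg=-\z^T\sg$. For the third, $\x$ is $k$-level, so $Q-Q_k\le Q-F(\x)=\vv^TS\vv\le D$. Finally, $Q=\one^T\z$ and $N=\one^TS\z\le(1+\rho)Q$.
\end{IEEEproof}

We also use Lov\'asz's partition argument \cite{Lo66}, in weighted form.

\begin{lem}[Partition]
\label{lem:partition}
Let $m$ be an integer and $\rho(G)\le\rho<m$. The APs can be split into sets $T_1,\dots,T_m$ such that each principal submatrix $P_a$ of $P$ on $T_a$ has row sums at most $\rho/m$. For any vector $\ev$ on $T_a$, the vector
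\begin{equation}
\label{eq:neumann}
\xv=\textstyle\sum_{j\ge0}(-P_a)^j\ev,
\end{equation}
extended by zero, satisfies $S\xv=\ev$ on $T_a$ and $\|\xv\|_\infty\le\|\ev\|_\infty/(1-\rho/m)$.
\end{lem}
\begin{IEEEproof}
Choose a partition minimizing the total weight $P_{ij}$ of pairs within the same set. If an AP had weight above $\rho/m$ into its own set, it would have less weight into another, and moving it would lower the total. The rest is the Neumann series for $(I+P_a)^{-1}$.
\end{IEEEproof}

A change of target of the form $S\xv$ has a cost quadratic in its size, whereas an arbitrary change may have a linear cost. Lemma \ref{lem:partition} lets us round the targets on one set $T_a$ by a change of the cheap kind. We do this for each set in turn, on finer and finer grids. In effect, each target is then written with one digit missing.

\begin{thm}[Upper Bound]
\label{thm:upper}
Let $m\ge1$ be an integer and $0\le\rho<m$. There is $C'_{\rho,m}$ such that $L_k(\rho)\le C'_{\rho,m}\,k^{-2m/(2m-1)}$ for all $k\ge1$.
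\end{thm}
\begin{IEEEproof}
Implied constants depend only on $\rho$ and $m$. Take a reduced market and the partition of Lemma \ref{lem:partition}. Let $b$ be a large integer, and put $\beta_a=b^{-m-a}$ for $0\le a\le m$.

Start with $\tv^0=\tv^*$. For $a=1,\dots,m$, let $\ev^a$ be the change that rounds the entries of $\tv^{a-1}$ on $T_a$ up to multiples of $\beta_{a-1}$. Let $\xv^a$ be the corresponding vector (\ref{eq:neumann}), and put $\tv^a=\tv^{a-1}+S\xv^a$. Then $t^a_i\in\beta_{a-1}\mathbb Z$ for $i\in T_a$, and all entries of $\xv^a$ and $S\xv^a$ are $O(\beta_{a-1})$. Finally, round all entries of $\tv^m$ up to multiples of $\beta_m$, obtaining $\tv=\tv^m+\ev$. For $b$ large, all the $\tv^a$ and $\tv$ lie in $[-1,3]^N$.

We count the values of $\tv$. For $i\in T_a$, the number $t^a_i$ lies in a fixed set of size $O(1/\beta_{a-1})$. The later steps move it by $O(\beta_a)$, to a multiple of $\beta_m$. So on $T_a$ the number of values of $t_i$ is
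\[
O\Bigl(\frac1{\beta_{a-1}}\cdot\frac{\beta_a}{\beta_m}\Bigr)=O(b^{2m-1}).
\]
Hence $\tv$ has $O(b^{2m-1})$ distinct entries.

Next, $\tv-\tv^*=S\xv+\ev$, where $\xv=\sum_a\xv^a$ has entries $O(\beta_0)$. By Lemma \ref{lem:target} and semidefiniteness,
\[
D=\vv^TS\xv+\vv^T\ev\le\tfrac12D+\tfrac12\xv^TS\xv+3N\beta_m .
\]
Since $\beta_m=\beta_0^2$, we get $D=O(Nb^{-2m})$. For large $k$, choose $b$ of order $k^{1/(2m-1)}$ so that $\tv$ has at most $k$ values, and apply Lemma \ref{lem:target} and (\ref{eq:reduction}). The remaining $k$ are covered by $L_k(\rho)\le1$.
\end{IEEEproof}

\subsection{Weak Interference}

For each $\rho<1$, Theorem \ref{thm:upper} gives $O(k^{-2})$, but its constant diverges as $\rho\to1$. We now show that one constant serves for all $\rho\le1$.

The reason is that at level at most $1$, an AP cannot both be very sensitive to rounding and have its optimal congestion far from $1$. The following lemma makes this precise.

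\begin{lem}[Sensitivity Weights]
\label{lem:weights}
Consider a reduced market of level at most $1$, and let $0<\epsilon\le1$. There is a vector $\om$ with
\begin{equation}
\label{eq:omega}
\epsilon^2\le\omega_i\le9,\quad |t_i^*-1|\le3\sqrt{\omega_i},\quad P\om\le\tfrac32\om,
\end{equation}
and with the following property. If $\tv,\vv,D$ are as in Lemma \ref{lem:target} and $\|\tv-\tv^*\|_\infty\le\eta$, then
\begin{equation}
\label{eq:hardy}
\textstyle\sum_i\omega_iv_i^2\le C\bigl(D+(\eta^2+\epsilon^2)N\bigr),
\end{equation}
where $C$ is an absolute constant.
\end{lem}
\begin{IEEEproof}
\emph{1) The weights.} Let
\begin{gather*}
\rho_i=\textstyle\sum_jP_{ij}\le1,\qquad r_i=\sum_{j\ne i}B_{ij}\in[0,2],\\
\gamma_i=\textstyle\sum_jP_{ij}(z_i+z_j-1)^2\in[0,1].
\end{gather*}
Define
\[
\omega^0_i=(1-r_i)^2+\gamma_i+\epsilon^2,\qquad
\om=\textstyle\sum_{j\ge0}(\tfrac23P)^j\om^0 .
\]
Then $\om^0\le\om\le9\cdot\one$ and $\om=\om^0+\frac23P\om$. Moreover,
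\[
t_i^*-1=(1-r_i)(z_i-1)+\textstyle\sum_{j\ne i}B_{ij}(z_i+z_j-1).
\]
Since $B_{ij}\le2P_{ij}$ for $j\ne i$, the Cauchy--Schwarz inequality gives $|t_i^*-1|\le|1-r_i|+2\sqrt{\gamma_i}$. This proves (\ref{eq:omega}).

For (\ref{eq:hardy}), write $H(\av)=\sum_ia_iv_i^2$ and $E_i=\sum_jP_{ij}(v_i+v_j)^2$. The identity $\vv^TS\vv=\sum_i(1-\rho_i)v_i^2+\frac12\sum_iE_i$ gives
\begin{equation}
\label{eq:energy}
\textstyle\sum_iE_i\le2\,\vv^TS\vv\le2D .
\end{equation}

\emph{2) The term $\gamma_i$.} We use the classical Schur test, with $\psi_i=1+z_i(1-z_i)\in[1,5/4]$. From $(P\z)_i=1-z_i$ we get
\begin{align*}
\gamma_i&=\textstyle\sum_jP_{ij}z_j^2-(2-\rho_i)(1-z_i)^2,\\
\psi_i-(P\boldsymbol\psi)_i&=\textstyle\sum_jP_{ij}z_j^2-(1-z_i)^2+1-\rho_i\ \ge\ \gamma_i .
\end{align*}
Since $2|v_iv_j|\le v_i^2\psi_j/\psi_i+v_j^2\psi_i/\psi_j$, it follows that
\[
D\ge\vv^TS\vv\ge\sum_i\frac{\psi_i-(P\boldsymbol\psi)_i}{\psi_i}\,v_i^2\ge\frac45\sum_i\gamma_iv_i^2 .
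\]

\emph{3) The term $(1-r_i)^2$.} Let $q_i=(1-r_i)v_i$. Row $i$ of $B\vv=\tv-\tv^*+\sg$ reads $q_i=\sigma_i+\zeta_i$, where
\[
\zeta_i=t_i-t_i^*-\textstyle\sum_{j\ne i}B_{ij}(v_i+v_j).
\]
Here $|\zeta_i|\le\eta+2\sqrt{E_i}$. If $\sigma_i>0$ then $v_i=-z_i$, so in all cases $q_i\sigma_i\le z_i\sigma_i$. Hence $q_i^2\le z_i\sigma_i+\frac12(q_i^2+\zeta_i^2)$, and so
\[
q_i^2\le2z_i\sigma_i+2\eta^2+8E_i .
\]
By (\ref{eq:energy}), $\sum_iq_i^2\le16D+2\eta^2N$. With step 2 and $\|\vv\|_\infty\le3$, this gives
\[
H(\om^0)\le18D+(2\eta^2+9\epsilon^2)N .
\]

\emph{4) From $\om^0$ to $\om$.} Using $v_i^2\le\frac54v_j^2+5(v_i+v_j)^2$, $\omega_j\le9$ and (\ref{eq:energy}), we get
\[
H(P\om)=\textstyle\sum_j\omega_j\sum_iP_{ij}v_i^2\le\frac54H(\om)+90D .
\]
Thus $H(\om)\le H(\om^0)+\frac56H(\om)+60D$, which proves (\ref{eq:hardy}).
\end{IEEEproof}

\begin{thm}[Inverse-Square Law]
\label{thm:weak}
There is an absolute constant $C''$ such that $L_k(1)\le C''k^{-2}$ for all $k\ge1$.
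\end{thm}
\begin{IEEEproof}
Implied constants are absolute. Take a reduced market of level at most $1$, a small $\epsilon>0$, and the weights of Lemma \ref{lem:weights}. Put $f_i=\omega_i^{1/4}<2$, and let $\lambda_i\in\{1,\frac12,\frac14,\dots\}$ satisfy $\lambda_i\le f_i<2\lambda_i$. Let $T_1,T_2$ be the partition of Lemma \ref{lem:partition} for $\rho=1$ and $m=2$. H\"older's inequality and $P\om\le\frac32\om$ give
\begin{align}
\textstyle\sum_{j\in T_2}P_{ij}f_j&\le(\tfrac12)^{3/4}(\tfrac32)^{1/4}f_i\le\tfrac23f_i&&(i\in T_2),\label{eq:h1}\\
\textstyle\sum_jP_{ij}f_j&\le(\tfrac32)^{1/4}f_i\le2f_i&&(\text{all }i).\label{eq:h2}
\end{align}
We round in three steps.
\begin{enumerate}
\item Round $\tv^*$ up to multiples of $\epsilon$ on $T_1$, by means of (\ref{eq:neumann}). This gives $\tv^1=\tv^*+S\xv^1$ with $\|\xv^1\|_\infty\le2\epsilon$.
\item In the same way, round $t^1_i$ up to a multiple of $\epsilon\lambda_i$ for each $i\in T_2$. This gives $\tv^2=\tv^1+S\xv^2$. By (\ref{eq:neumann}) and (\ref{eq:h1}), $|\xi^2_i|\le3\epsilon f_i$. By (\ref{eq:h2}), $|t^2_i-t^1_i|\le9\epsilon f_i$ for all $i$.
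\item Round each $t^2_i$ up to a multiple of $\epsilon\lambda_i^2$. This gives $\tv=\tv^2+\ev$, with $0\le e_i\le\epsilon\sqrt{\omega_i}$ and $e_i=0$ on $T_2$.
\end{enumerate}
In particular $\|\tv-\tv^*\|_\infty=O(\epsilon)$, so $\tv\le3\cdot\one$ for small $\epsilon$.

We count the values of $t_i$ over the APs with a given $\lambda_i=\lambda$. By (\ref{eq:omega}), $\epsilon\le4\lambda^2$ and $|t_i^*-1|\le12\lambda^2$. So $t_i^1$ and $t_i$ lie within $O(\lambda^2)$ of $1$. On $T_2$, $t_i$ is a multiple of $\epsilon\lambda$, which leaves $O(\lambda/\epsilon)$ values. On $T_1$, $t_i^1$ has $O(\lambda^2/\epsilon)$ possible values. Given one of them, $t_i$ is a multiple of $\epsilon\lambda^2$ within $O(\epsilon\lambda)$ of it, which leaves $O(1/\lambda)$ choices. The total is again $O(\lambda/\epsilon)$. Summing over $\lambda=1,\frac12,\frac14,\dots$, we see that $\tv$ has $O(1/\epsilon)$ distinct entries.

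Let $\xv=\xv^1+\xv^2$, so that $\xv^TS\xv=O(\epsilon^2N)$. By Lemma \ref{lem:target}, the Cauchy--Schwarz inequality and (\ref{eq:hardy}),
\begin{align*}
D&=\vv^TS\xv+\vv^T\ev\\
&\le\sqrt{D\,\xv^TS\xv}+\epsilon\sqrt{N\textstyle\sum_i\omega_iv_i^2}\\
&=O\Bigl(\sqrt{\epsilon^2N\,(D+\epsilon^2N)}\Bigr).
\end{align*}
Hence $D=O(\epsilon^2N)$. For large $k$, choose $\epsilon$ of order $1/k$ so that $\tv$ has at most $k$ values, and conclude as in Theorem \ref{thm:upper}.
\end{IEEEproof}

Theorem \ref{thm:weak} and the case $m=2$ of Theorem \ref{thm:lower} together show that $L_k(\rho)=O(k^{-2})$ if and only if $\rho\le1$.

\section{\textsc{Numerical Illustrations}}
\label{sect:numerical}

The loss comes entirely from asymmetry. If $G$ is symmetric, the optimal flow has $(B\z)_i=1$ at every used AP, so one price earns $\Pi^*$. For an asymmetric example, take $w=s=1$, $g_{1,2}=0.3$ and $g_{2,1}=1$, one of the two-AP markets plotted in \cite{ZZ13}. Here $c=0.825$. The two congestions can be equal only if $x_1=0$, so $c_1=1$. By (\ref{eq:loss}), one price loses $8.75\%$ of the profit.

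Table \ref{tab:prices} inverts (\ref{eq:main}). For instance, with arbitrary interference it takes exactly $19$ prices to guarantee $95\%$ of the optimal profit.

\begin{table}[!ht]
\centering
\caption{Prices needed to guarantee a relative loss of at most $\eta$, as $\eta\to0$}
\label{tab:prices}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c}
Interference level & Number of prices\\ \hline
$0<\rho\le1$ & $\Theta(\eta^{-1/2})$\\
$1<\rho<2$ & $\Theta(\eta^{-3/4})$\\
$2<\rho<3$ & $\Theta(\eta^{-5/6})$\\
$m-1<\rho<m$ & $\Theta(\eta^{-1+1/(2m)})$\\
$\rho=\infty$ & $\lceil1/\eta\rceil-1$
\end{tabular}
\end{table}

\section{\textsc{Conclusion}}
\label{sect:conclusion}

In the linear model, with the option of closing APs, two findings of \cite{ZZ13} survive any amount of interference. A list of prices that ignores the interference gives the best worst-case guarantee, and three prices secure $3/4$ of the optimal welfare. The rate at which further prices help does depend on the interference: it is quadratic up to the boundary of the weak regime and slows in steps beyond it. We have not determined the order of $L_k(m)$ at integer levels $m\ge2$. There our theorems place it between the orders $k^{-2m/(2m-1)}$ and $k^{-(2m+2)/(2m+1)}$ of the two adjacent steps.

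\end{document}
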